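# Generating configurations of Hopfield model with Gaussian connection matrix

Claude

*Autonomous unpublished manuscript*

For a quasi-diagonal connection matrix, all fixed points of the Hopfield network are, up to sign, coordinate-wise products of a few "generating" configurations. We ask how much of this structure survives in a typical full matrix. For independent standard Gaussian couplings and zero diagonal, we prove that the largest family of fixed points generated in this way has $(2+o(1))(\ln n/\ln\ln n)^2$ generators, with probability tending to one as the number of spins $n$ grows. Families of almost this rank can be chosen with asymptotically additive energies. We also find the limiting distribution of the sizes of the independent spin blocks in any almost optimal family.

## 1. Introduction

Let $\mathbf A=(a_{ij})$ be a symmetric $n\times n$ matrix with zero diagonal, and let $F(\mathbf s)=(\mathbf{As},\mathbf s)$, $s_i=\pm1$. A configuration is a fixed point of the Hopfield network, or a *max-configuration*, if

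$$s_ih_i>0,\qquad h_i=\sum_j a_{ij}s_j,\qquad i=1,\dots,n. \tag{1}$$

Litinskii [1] studied quasi-diagonal matrices, whose only nonzero elements are $a_{i,i+1}=a_{i+1,i}$. If the sequence $|a_{i,i+1}|$ has $p$ inner minima, there are $2^p$ pairs $\pm\mathbf s$ of max-configurations. All of them are obtained from $p+1$ generating configurations by coordinate-wise multiplication $\odot$. For a random chain $p\sim n/3$ (see also [2]). On the basis of simulations, [1] remarks that a general matrix admits no such description.

We ask for the largest number of max-configurations of a general matrix that generate only max-configurations. As the general matrix we take the *Gaussian* one: the $a_{ij}$, $i<j$, are independent standard normal variables. This is the Sherrington–Kirkpatrick model.

Earlier work on this model concerns the number of max-configurations, their margins and their pairwise overlaps. The mean number is about $e^{0.199n}$ [3,4]. Configurations with a stability margin were obtained in [5,6], the latter for binary couplings, by second moment calculations that follow [7] and are completed numerically. A generated family is a coset of a linear code. Linear codes have been stored in specially designed networks with higher-order interactions or hidden neurons [8]. We know of no earlier estimate of the size of such cosets for a full random matrix.

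In Section 2 we state the results, and in Section 3 we explain the mechanism behind them. Open questions are in Conclusions. The proofs are in Appendix.

## 2. Generated families of maxima of $F$-functional

**1) Setting of problem.** Let $\Gamma$ be a subgroup of $(\{\pm1\}^n,\odot)$ that contains $-\mathbf 1$ and has order $2^{p+1}$. We call $\mathbf s\odot\Gamma$ a *generated family of rank $p$* if all its elements satisfy (1). Equivalently, the family consists, up to sign, of the $2^p$ products of an odd number of factors chosen from $p+1$ generating configurations.

Two spins $i,j$ belong to the same *block* if $g_i=g_j$ for all $\mathbf g\in\Gamma$. Each block $B$ defines a character $\mathbf g\mapsto g_B$ of $\Gamma$. These characters are distinct and generate the dual group. A set of $p+1$ blocks with independent characters is called a *basis*. In general there are other blocks as well, whose signs are products of the signs of basis blocks.

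If we may choose the matrix, the chain is already the general case.

**Proposition.** *The coset $\mathbf s\odot\Gamma$ is a generated family for some matrix if and only if each block has at least two spins. In that case, after renumbering the spins, the matrix can be taken quasi-diagonal. In particular, the largest possible rank is $\lfloor n/2\rfloor-1$.*

**2) Main theorem.** We write "w.h.p." for "with probability tending to one as $n\to\infty$", and set

$$L=\ln n,\qquad \ell=\tfrac12\ln\ln n,\qquad p_n=\frac{L^2}{2\ell^2}=2\Big(\frac{\ln n}{\ln\ln n}\Big)^2 .$$

*Let $\mathbf A$ be Gaussian.*

$1^\circ$. *For each fixed $\delta>0$, w.h.p. every generated family has rank at most $(1+\delta)p_n$.*

$2^\circ$. *For each fixed $\delta>0$, w.h.p. there are a configuration $\mathbf s$ and $p\ge(1-\delta)p_n$ disjoint nonempty sets $B_1,\dots,B_p$, containing $o(n)$ spins in total, with the following property. For every $S\subseteq\{1,\dots,p\}$, the configuration $\mathbf s^S$ obtained by reversing the sets $B_k$, $k\in S$, is a max-configuration. Moreover, uniformly in $S$,*

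$$F(\mathbf s)-F(\mathbf s^S)=\big(1+O_\delta(1/L)\big)\sum_{k\in S}\big(F(\mathbf s)-F(\mathbf s^{\{k\}})\big), \tag{2}$$

*and all terms of the sum are positive.*

$3^\circ$. *For each $\kappa>0$ there is $\delta>0$ such that w.h.p. the following holds for every basis of every generated family of rank at least $(1-\delta)p_n$. For all $u\in[0,1]$, the number of basis blocks with at least $n^u$ spins differs from $(1-u)^2p_n$ by at most $\kappa p_n$.*

Thus a typical matrix has generated families of superpolynomial size. Equation (2) is the asymptotic form of the additivity found for the chain in [1, Eqs. (11), (13)]. It cannot be made exact, since exact additivity for two sets would force a signed sum of matrix elements to vanish.

## 3. Hierarchy of blocks

The following heuristic calculation explains the constant and the plan of the proof.

A block of $b$ spins can hold its own spins with fields of order $\sqrt{bL}$, and no more on average. A block of size $be^{-u}$ typically acts on each of these spins with a field of order $\sqrt b\,e^{-u/2}$. There will be $L^{1+o(1)}$ blocks of nearby sizes, so each of their fields has to be about $\sqrt{b/L}$ or less. A given spin meets this requirement with probability about $\exp(-(\ell-u/2)_+)$.

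If there are $\lambda$ blocks per unit of logarithmic size, a spin meets all the requirements with probability about $e^{-\lambda\ell^2}$. We need $b$ such spins among $n$, so $\lambda\ell^2\le\ln(n/b)$. Integrating over $\ln b$ gives $p_n$ blocks, the $k$-th largest having about $ne^{-\ell\sqrt{2k}}$ spins.

This calculation leaves three difficulties. Blocks outside the basis might compensate the fields of the basis blocks (steps 2 and 3 of Appendix). Each large block must act very weakly on all the smaller ones (steps 5 and 6). Finally, the remaining $n-o(n)$ spins must form a stable background whose field almost vanishes on every block (steps 7 and 8).

## 4. Conclusions

Generating configurations do not disappear when a random chain is replaced by a full Gaussian matrix. Their number falls from about $n/3$ to about $2(\ln n/\ln\ln n)^2$, and reaching this number requires blocks on all polynomial scales.

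The result is asymptotic, and our estimates converge too slowly to predict the outcome of simulations. The proof gives no efficient algorithm for finding the family. We also do not know the answer for Gaussian matrices with $w$ quasi-diagonals when $1\ll w\ll n$.

## Appendix

For a configuration $\mathbf s$ and a set $C$ of spins, put $y_i(C)=s_i\sum_{j\in C}a_{ij}s_j$. A *signed set* is a set together with values of its spins. We use the following standard facts [9].

* **Concentration.** If $\Phi$ is a 1-Lipschitz function of a standard Gaussian vector and $\mathbb P(\Phi\le a)\ge e^{-h}$, then $\mathbb P(\Phi>a+3\sqrt h)\le e^{-h}$.
* **Urysohn's inequality.** A compact convex set $\mathcal C\subset\mathbb R^k$ has volume at most that of the ball of radius $\mathbb E\max_{\mathbf u\in\mathcal C}(\mathbf w,\mathbf u)/\mathbb E|\mathbf w|$, where $\mathbf w$ is standard Gaussian.
* **Prékopa and Brascamp–Lieb.** Marginals of log-concave functions are log-concave. A standard Gaussian vector $X$ conditioned on a convex set satisfies $\mathbb Ee^{(t,X-\mathbb EX)}\le e^{|t|^2/2}$.
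* **Norm.** W.h.p. $\|\mathbf A\|\le3\sqrt n$.

There are at most $(2n)^b$ signed sets of size $b$. The Gaussian tail bound therefore shows that, with probability $1-O(n^{-2})$,

$$\sum_{i\in B}y_i(B)\le4|B|^{3/2}\sqrt L\quad\text{for every signed set }B. \tag{A1}$$

**1). Proof of Proposition.** Consider a generated family with $m$ blocks. For a spin $i$ of a block $B$, condition (1) reads

$$f_i(\mathbf g):=\sum_Cg_Bg_C\,y_i(C)>0\quad\text{for all }\mathbf g\in\Gamma,$$

where the sum is over blocks. Averaging over $\Gamma$ and using orthogonality of characters, we get $y_i(C)=\mathbb E_{\mathbf g}[f_i(\mathbf g)g_Bg_C]$. Hence

$$y_i(B)>0,\qquad |y_i(C)|\le y_i(B),\qquad 0<f_i\le m\,y_i(B). \tag{A2}$$

Since $a_{ii}=0$, the first inequality gives $|B|\ge2$.

Conversely, number the spins block after block. Put $a_{i,i+1}=2s_is_{i+1}$ inside blocks and $a_{i,i+1}=s_is_{i+1}$ between blocks. Then $s_ih_i\ge2-1$ at every spin of every configuration of the coset. Finally, $p+1\le m\le n/2$, and $\lfloor n/2\rfloor$ independent blocks attain the bound. ∎

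**Proof of statements $1^\circ$ and $3^\circ$.**

**2). W.h.p. every generated family has $m=O(L^2\ell)$ blocks.** Let $k=\lceil C_1L\ln(2m)\rceil$, where $C_1$ is a large constant. Suppose that $2k$ blocks have sizes in $[b,2b)$ for some integer $b$. Call $k$ of them rows and the other $k$ columns. Let $V\subseteq\{\pm1\}^k$ be the restriction of $\Gamma$ to the columns, and put

$$\mathcal C=\{\mathbb E_{\mathbf v\in V}[\varphi(\mathbf v)\mathbf v]:\ 0\le\varphi\le2m,\ \mathbb E_{\mathbf v}\varphi=1\}.$$

This convex set contains $0$. For a spin $i$ in a row block $B$, the vector $(y_i(C))_C$, indexed by the columns, lies in $y_i(B)\,\mathcal C$. Indeed, by (A2) and $f_i(-\mathbf g)=f_i(\mathbf g)$, we may take for $\varphi$ the conditional mean of $(1+g_B)f_i/y_i(B)$ given $\mathbf v$.

By (A1) and (A2), at least half of the spins of each row block have $y_i(B)\le12\sqrt{bL}$. Mark these spins.

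We bound the width of $\mathcal C$ by an argument related to the entropy proof of Chang's inequality [10]. Applying Jensen's inequality twice gives, for $\theta>0$,

$$\mathbb E\max_{\mathbf u\in\mathcal C}(\mathbf w,\mathbf u)\le\theta^{-1}\mathbb E\ln\big(2m\,\mathbb E_{\mathbf v}e^{\theta(\mathbf w,\mathbf v)}\big)\le\frac{\ln 2m}\theta+\frac{\theta k}2 .$$

The minimum over $\theta$ is $\sqrt{2k\ln2m}$. Since $\mathbb E|\mathbf w|\ge\sqrt{k/2}$, Urysohn's inequality gives $\operatorname{vol}\mathcal C\le(8\pi e\ln(2m)/k)^{k/2}$.

Fix $m$, $b$, $V$, the $2k$ signed blocks and the marks. The vectors of the marked spins are independent, with densities at most $(2\pi b)^{-k/2}$. Each lies in $12\sqrt{bL}\,\mathcal C$ with probability at most

$$(576eL\ln(2m)/k)^{k/2}\le e^{-20k}.$$

There are at least $kb/2$ marks, at most $2^{k^2}$ subgroups $V$, and at most $(5n)^{4kb}\le e^{5k^2b}$ choices of signed marked blocks. The total probability is at most $e^{-4k^2b}$, and its sum over $m$ and $b$ is $o(1)$.

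So w.h.p. $m\le2k(1+\log_2n)$ for every family. This implies $m=O(L^2\ell)$.

**3). Removing the dependent blocks.** Fix a basis. Every block character equals $-1$ at $-\mathbf 1$. Hence the character of a block outside the basis is a product of at least three basis characters. For each such block, choose three of these factors and join the corresponding basis blocks pairwise.

The resulting graph has at most $3m$ edges. Discard its vertices of degree at least $\Delta=\lceil\ell^4\rceil$. There are $O(L^2/\ell^3)=o(p_n)$ of them. Colour the $K$ retained blocks properly with $\Delta$ colours.

Let $B$ be a retained block, $i\in B$, and let $\mathcal S$ be a colour class. The set $\mathcal S\cup\{B\}$ contains no triangle, so its characters generate no other block character. Average $f_i$ over those $\mathbf g$ for which $g_B=1$ and $g_Cy_i(C)=-|y_i(C)|$ for $C\in\mathcal S\setminus\{B\}$. All other terms vanish, so $\sum_{C\in\mathcal S\setminus\{B\}}|y_i(C)|<y_i(B)$.

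Order the retained blocks $B_1,\dots,B_K$ by their sizes $n_1\le\dots\le n_K$. Summing over the colours and using (A1), we obtain

$$\sum_{i\in B_a}\sum_{a'<a}|y_i(B_{a'})|\le4\Delta n_a^{3/2}\sqrt L\quad\text{for every }a. \tag{A3}$$

**4). Counting the scales.** Fix $\varepsilon>0$ and put

$$L'=(1+\varepsilon)L,\quad \ell'=\ell-\sqrt\ell,\quad x_a=\ln n_a,\quad \Psi_a=\sum_{a'<a}\Big(\ell'-\frac{x_a-x_{a'}}2\Big)_+ .$$

For fixed disjoint signed sets, all the variables $y_i(B_{a'})$ occurring in (A3) are independent. With $\theta=e^{\ell'}/\sqrt{n_a}$ we have

$$\mathbb Ee^{-\theta|y_i(B_{a'})|}\le\min\Big(1,\frac1{\theta\sqrt{n_{a'}}}\Big),\qquad \theta\cdot4\Delta n_a^{3/2}\sqrt L=4\Delta e^{-\sqrt\ell}n_aL=o(n_aL).$$

Thus the $a$-th inequality (A3) has probability at most $\exp(n_a(o(L)-\Psi_a))$. The signed set $B_a$ can be chosen in at most $\exp(n_a(L-x_a+2))$ ways.

Consider sizes $n_1\le\dots\le n_k$ with total $T$ and with $\sum_{a\le k}n_a(\Psi_a-L'+x_a)>0$. The probability that some signed sets of these sizes satisfy (A3) is at most $n^{-\varepsilon T/2}$. There are at most $2^T$ size sequences with total $T$. Hence w.h.p., for all families and bases,

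$$\sum_{a\le k}n_a(\Psi_a-L'+x_a)\le0\quad\text{for every }k\le K.$$

The weights $1/(n_a(L'-x_a))$ are positive and nonincreasing in $a$. Summation by parts gives $\sum_a\Psi_a/(L'-x_a)\le K$.

For $K\ge1$, define two probability densities on $[-2\ell',L']$:

$$P(x)=\frac{\#\{a:\ x_a-2\ell'\le x\le x_a\}}{2\ell'K},\qquad Q(x)=\frac{2(L'-x)}{(L'+2\ell')^2}.$$

Expanding the square, we find

$$(2\ell'K)^2\int\frac{P(x)^2}{L'-x}\,dx\le\sum_a\frac{2\ell'+4\Psi_a}{L'-x_a}\le(4+o(1))K .$$

By the Cauchy–Schwarz inequality,

$$1+\Big(\int|P-Q|\Big)^2\le\int\frac{P^2}Q\le\big((1+\varepsilon)^2+o(1)\big)\frac{p_n}K .$$

Since $p\le K+o(p_n)$ and $\varepsilon$ is arbitrary, this proves $1^\circ$.

If $p\ge(1-\delta)p_n$, the same inequality gives $\int|P-Q|=O(\sqrt{\varepsilon+\delta})$ for small $\varepsilon$ and $\delta$. As $\ell'=o(L)$, the distribution function of the numbers $x_a/L$ is then uniformly close to that of the density $2(1-u)$ on $[0,1]$. This proves $3^\circ$. ∎

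**Proof of statement $2^\circ$.**

**5). Prescribing many fields at once.** Put $\rho=1/200$. A probability measure $\nu$ on a finite set of unit vectors is *$H$-spread* if two independent samples satisfy $|(\mathbf x,\mathbf x')|>\rho$ with probability at most $e^{-H}$. Conditioning on a set of measure at least $e^{-h}$ leaves it $(H-2h)$-spread.

**Lemma 1.** *There is an absolute constant $C_0$ such that the following holds for large $n$. Let $\nu$ be $H$-spread, and let $\mathbf w_i$ be finitely many independent standard Gaussian vectors. Suppose that real numbers $z_i$ and $\eta_i\in[1/n,1]$ satisfy*

$$C_0\Big(L^2+\sum_i\big(z_i^2+\ln(L/\eta_i)\big)\Big)\le H\le n. \tag{A4}$$

*Then, with probability at least $1-1/n$, some $\mathbf x$ in the support of $\nu$ satisfies $|(\mathbf w_i,\mathbf x)-z_i|\le\eta_i$ for all $i$.*

The lemma is related to multidimensional random subset sums [11]. Imposing constraints successively is familiar from the perceptron [12], and strengthening a weak second moment bound by concentration goes back to [13].

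*Proof.* Put $d=\lceil3L\rceil$ and $M=\lceil e^{100d}\rceil$. Let $G$ be a standard Gaussian matrix with $d$ rows. We claim that if $\nu$ is $202d$-spread and $\mathbf u(\mathbf x)\in\mathbb R^d$ are fixed vectors of length at most $10\sqrt d$, then

$$\nu\{\mathbf x:\ |\mathbf u(\mathbf x)+G\mathbf x|\le5\sqrt d\}\ge1/(2M) \tag{A5}$$

with probability at least $1-4e^{-d}$.

Sample $\mathbf x_1,\dots,\mathbf x_M$ independently from $\nu$. Except with probability $e^{-d}$, their pairwise scalar products are at most $\rho$ in modulus. Fix such a sample, and put $\mathbf u_a=\mathbf u(\mathbf x_a)$ and $\Phi(G)=\min_a|\mathbf u_a+G\mathbf x_a|$.

Consider the law of $G-\mathbf u_a\mathbf x_a^{\mathsf T}$ with $a$ uniformly random. Under this law $\Phi\le2\sqrt d$ has probability at least $3/4$. Its density relative to the law of $G$ has second moment

$$M^{-2}\sum_{a,b}e^{(\mathbf u_a,\mathbf u_b)(\mathbf x_a,\mathbf x_b)}\le e^{d/2}+1.$$

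By Cauchy–Schwarz, $\mathbb P(\Phi\le2\sqrt d)\ge e^{-d}$. By concentration, $\mathbb P(\Phi>5\sqrt d)\le e^{-d}$. If (A5) fails, the sample misses the set in (A5) with probability at least $1/2$. The claim follows.

Now suppose that every $\mathbf x$ carries an error vector of length at most $r$, and we add $\sigma G\mathbf x$ with a new independent $G$. Apply (A5) to the error divided by $\sigma$ and truncated to length $10\sqrt d$. After conditioning $\nu$, all errors are at most

$$\max(r-5\sigma\sqrt d,\ 5\sigma\sqrt d).$$

Such a step reduces $H$ by at most $202d$.

Sort the constraints by $\eta_i$ and split them into groups of $d$, padding the last group with dummy constraints having $z_i=0$, $\eta_i=1$. For a group with target $\mathbf z$ and smallest tolerance $\eta$, put

$$R=\lceil|\mathbf z|^2/d\rceil+1,\qquad J=\lceil\log_2(5\sqrt d/\eta)\rceil .$$

Represent the matrix of this group as $\sigma(G_1+\dots+G_R)+\sigma\sum_{j=1}^J2^{-j}G_{R+j}$, with independent standard Gaussian terms and $(2R)^{-1/2}\le\sigma\le1$. Start from the error $-\mathbf z$. The first $R$ steps reduce its length to at most $5\sigma\sqrt d$. Each further step halves this bound, so the final error is at most $\eta$.

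Treat the groups one after another. Because the constraints were sorted, $d\sum(R+J)$ is at most a constant times the bracket in (A4). For large $C_0$ the measure therefore stays $202d$-spread, and there are at most $n$ steps. The failure probability is at most $4ne^{-d}\le1/n$. ∎

**6). Construction of the blocks.** Fix $0<\varepsilon<1/10$. From now on constants may depend on $\varepsilon$. Put

$$p=\lfloor(1-4\varepsilon)^2p_n\rfloor,\qquad t_k=\ell\sqrt{2k},\qquad b_k=n^{1-3\varepsilon}e^{-t_k},\qquad c=\sqrt\varepsilon/8.$$

Then $b_k\ge n^\varepsilon$ for $k\le p$. Take disjoint sets $U_1,\dots,U_p$ of size $\lfloor n^{1-\varepsilon}\rfloor$, and give the value $+1$ to all spins of their union $U$. For $k=p,p-1,\dots,1$ we find $B_k\subset U_k$ such that

* (a) $cb_k\le|B_k|\le b_k$, and $y_i(B_k)\ge c\sqrt{b_kL}$ for $i\in B_k$;
* (b) $\sum_{r>k}|y_i(B_r)|=O(\sqrt{b_kL}/\ell)$ for $i\in B_k$;
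* (c) $|y_i(B_k)|\le\sqrt{b_r}/L^3$ for $i\in B_r$, $r>k$.

Stage $k$ uses only matrix elements with one index in $U_k$ and the other in $U_k\cup\dots\cup U_p$. These are independent of the earlier stages. We show that the stage fails with probability $O(1/n)$. Write $b=b_k$.

*Admissible spins.* Call $r>k$ *near* if $t_r-t_k\le16\ell$, and *far* otherwise. We have

$$t_r-t_k=\frac{2\ell^2(r-k)}{t_r+t_k}.$$

This is always at least $\ell^2(r-k)/L$, so there are $O(L/\ell)$ near indices. For near $r$ it is at least $\ell^2(r-k)/(t_k+8\ell)$.

Call $j\in U_k$ *admissible* if $|y_j(B_r)|\le\sqrt{b/L}$ for all near $r$. These events are independent for different $j$, and each has probability at least

$$\prod_{r\text{ near}}\tfrac12\exp\Big(-\Big(\ell-\frac{t_r-t_k}2\Big)_+\Big)\ge\exp\big(-t_k-8\ell-O(L/\ell)\big).$$

The set $T$ of admissible spins thus has mean size at least $bn^{2\varepsilon-o(1)}$. By Chernoff's bound we may assume $|T|\ge bn^{3\varepsilon/2}$.

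Except with probability $O(1/n)$, all $j\in U_k$ and all far $r$ satisfy $|y_j(B_r)|\le L\sqrt{b_r}\le\sqrt b/L^3$. We include this exception in the failure probability and do not condition on it. Outside it, every subset of $T$ satisfies (b).

*Candidates satisfying (a).* Condition on $T$, and fix $R\subset T$ of size $\lceil bn^\varepsilon\rceil$. Let $B'$ consist of its first $\lfloor b/2\rfloor$ spins. Every other $j\in R$ independently satisfies $y_j(B')\ge\sqrt{\varepsilon|B'|L}$ with probability $n^{-\varepsilon/2-o(1)}$. Except with probability $O(1/n)$, we can choose a set $B''$ of $\lfloor b/2\rfloor$ such spins.

Let $e(X)$ be the sum of $a_{ij}$ over the unordered pairs in $X$. The variables $e(B')$ and $e(B'')$ are centred Gaussian with variance at most $b^2$. Hence $e(B'\cup B'')\ge2cb^{3/2}\sqrt L$ with probability $1-O(1/n)$.

Delete, one at a time, spins whose field from the current set is below $c\sqrt{bL}$. The remaining set $B(R)$ has $e(B(R))\ge cb^{3/2}\sqrt L$. By (A1), applied inside $U_k$, its size is at least $(c/2)^{2/3}b\ge cb$. So $B(R)$ satisfies (a).

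Given $T$, the variables $y_j(B_r)$ with $j\in T$ and $r$ near are independent, symmetric and bounded by $\sqrt b$. They are also independent of $B(R)$. By Hoeffding's inequality, with probability $1-O(1/n)$,

$$\Big|\sum_{j\in B(R)}y_j(B_r)\Big|\le bL\quad\text{for all near }r. \tag{A6}$$

Call $R$ *good* if $B(R)$ exists and satisfies (a) and (A6). By Markov's inequality, at least half of all $R$ are good with probability $1-O(1/n)$. Let $\nu$ be the law of the indicator of $B(R)$, normalized to unit length, for a uniformly random good $R$.

If two such vectors have scalar product above $\rho$, then $|B(R)\cap R'|\ge\rho cb$. Given $R$, this has probability at most $2\cdot2^b(2n^{-\varepsilon/2})^{\rho cb}$. Hence $\nu$ is $c_1bL$-spread for a constant $c_1>0$.

*Choice of a candidate satisfying (c).* For $i\in B_r$ with $r$ far, let $\mathbf w_i=(a_{ij})_{j\in T}$. For $r$ near, Gaussian orthogonal decomposition allows us to write, on an enlarged probability space,

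$$a_{ij}=\frac{y_j(B_r)}{|B_r|}+w_{ij}-\frac1{|B_r|}\sum_{i'\in B_r}w_{i'j},\qquad i\in B_r,\ j\in T.$$

Here the $w_{ij}$ are independent standard normal variables, independent of the $y_j(B_r)$. All the vectors $\mathbf w_i$ are then independent of each other and of $\nu$.

Apply Lemma 1 with $z_i=0$ and $\eta_i=\sqrt{b_r/b}\,/(3L^3)$ for $i\in B_r$. The sum in (A4) is

$$\sum_{r>k}O\big(b_r(\ell+t_r-t_k)\big)=O(b\ell)\sum_{r>k}e^{-(t_r-t_k)/2}=O(bL/\ell),$$

so the hypothesis holds. The lemma supplies a candidate $B_k$. It satisfies (c) directly for far $r$. For near $r$, (A6) gives

$$|y_i(B_k)|\le\frac{2\sqrt{b_r}}{3L^3}+\frac{bL}{|B_r|}.$$

The last term is $O(L^9)$, while $b_r\ge n^\varepsilon$. So (c) holds in this case too.

**7). A supply of backgrounds.** Put $\gamma=L^{-3}$.

**Lemma 2.** *There is $c_0\in(0,1)$ such that, for a Gaussian connection matrix of size $N\in[n/2,n]$, w.h.p. there is a nonempty set of configurations with two properties.*

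* *At most a fraction $e^{-c_0N}$ of its ordered pairs satisfy $|(\mathbf s,\mathbf s')|>\rho N/2$.*
* *For each of its elements, with $Y_i=s_ih_i/\sqrt N$ and $D=\{i:Y_i\le\gamma\}$,*

$$|D|\le9\gamma N,\qquad\sum_{i\in D}(\gamma-Y_i)^2\le20\gamma^3N. \tag{A7}$$

We follow the second moment scheme of [5–7], with the Gaussian density formula of [4]. We work at a particular energy, at which the required inequality can be checked by hand.

*Proof.* Temporarily add independent diagonal elements of variance 2. Then $Y(\mathbf s)$ has covariance $I+\mathbf{11}^{\mathsf T}/N$. Its density relative to the standard Gaussian law is $2^{-1/2}e^{N\bar y^2/4}$, where the bar denotes the mean of the coordinates. Put $\mu=\sqrt{2/\pi}$ and

$$\mathcal K=\{y\ge0:\ |\bar y-\mu|\le2/\sqrt N,\ \#\{i:y_i<2\gamma\}\le8\gamma N\}.$$

By the Chebyshev and Markov inequalities, a vector of independent half-normal variables lies in $\mathcal K$ with probability at least $1/2$. So the number $Z$ of configurations with $Y(\mathbf s)\in\mathcal K$ satisfies

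$$\mathbb EZ\ge\exp(N\mu^2/4-O(\sqrt N)).$$

*Pairs.* Take $\mathbf s,\mathbf s'$ with overlap $q=(\mathbf s,\mathbf s')/N$. Since $Y(-\mathbf s)=Y(\mathbf s)$, we may assume $q\ge0$. Let $V_+$ and $V_-$ be the sets where they agree and disagree. Put

$$\alpha_\pm=\frac{1\pm q}2,\qquad v=\frac2\pi\arcsin q,\qquad\beta_\pm=\frac{1\pm q}{1\pm v}.$$

At $q=1$ we use the limiting values, for which $\beta_-=0$ and the terms from $V_-$ disappear.

Let $\xi=(Y(\mathbf s)+Y(\mathbf s'))/2$ and $\zeta=(Y(\mathbf s)-Y(\mathbf s'))/2$. Thus $\xi_i$ comes from the part containing $i$, and $\zeta_i$ from the other part. The vectors $\xi|_{V_+}$, $\xi|_{V_-}$ and $\zeta$ are independent. On $V_\pm$, the vector $\xi$ has covariance $\alpha_\pm I+\mathbf{11}^{\mathsf T}/N$, and $\zeta$ has covariance $\alpha_\mp I$.

For $0\le\theta\le1$ we have

$$\mathbb P\big(Y(\mathbf s),Y(\mathbf s')\in\mathcal K\big)\le e^{\theta\mu N+2\sqrt N}\,\mathbb E[X_+X_-],\qquad X_\pm=\prod_{i\in V_\pm}e^{-\theta\xi_i}\mathbf 1\{\xi_i\ge|\zeta_i|\}.$$

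We first show that, for every real $\theta$,

$$\mathbb EX_\pm\le\Big(\frac{1\pm v}4\Big)^{\alpha_\pm N}\exp\Big(N\big[(\mu\beta_\pm-\theta\alpha_\pm)^2-\tfrac12\mu^2\beta_\pm^2\big]\Big). \tag{A8}$$

Pass to independent $\xi_i$ of variance $\alpha_\pm$ by inserting the density $2^{-1/2}e^{N\bar\xi^2/4}$, with the mean taken over $V_\pm$. The variables $\xi_i+\zeta_i$ and $\xi_i-\zeta_i$ are then standard normal with correlation $\pm q$. The cone $\xi_i\ge|\zeta_i|$ therefore has probability $(1\pm v)/4$, and the conditional mean of $\xi_i$ on it is $\mu\beta_\pm$.

Conditionally on all the cones, Brascamp–Lieb gives $\mathbb Ee^{t\bar\xi}\le\exp(t\mu\beta_\pm+t^2/2N)$. Write $e^{N\bar\xi^2/4}=\mathbb E_we^{w\bar\xi\sqrt{N/2}}$ with $w$ standard normal, and take $t=w\sqrt{N/2}-\theta\alpha_\pm N$. The identity $\mathbb Ee^{w^2/4+aw}=\sqrt2e^{a^2}$ now yields (A8).

Next, $X_+$ and $X_-$ are independent given the common sum $\Sigma=\sum_{V_+}\zeta_i=\sum_{V_-}\zeta_i$. The function $\mathbb E[X_+\mid\Sigma]$ is even and log-concave, so

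$$\mathbb E[X_+X_-]\le\mathbb E[X_+\mid\Sigma=0]\;\mathbb EX_-.$$

On $V_+$, the mean $\bar\zeta$ is independent of $\zeta-\bar\zeta$. Its modulus is at most $\omega=2/\sqrt N$ with probability at least $1/2$. Therefore

$$\mathbb E[X_+\mid\Sigma=0]\le2\,\mathbb E\prod_{i\in V_+}e^{-\theta\xi_i}\mathbf 1\{\xi_i+\omega\ge|\zeta_i|\}.$$

Shifting $\xi$ by $\omega\mathbf 1$ bounds this by $2e^{\omega N}$ times the value of $\mathbb EX_+$ at $\theta-\omega/(2\alpha_+)$. Thus the two bounds (A8) may be multiplied at the cost of a factor $e^{O(\sqrt N)}$, uniformly in $q$.

There are at most $2\cdot4^N\prod_\pm(1\pm q)^{-\alpha_\pm N}$ pairs with overlap $\pm q$. Take $\theta=\lambda\mu$ with $\lambda\in\{\frac12,1\}$. The expected number of these pairs counted by $Z^2$ is at most $\exp(N\mu^2/2+N\Lambda+O(\sqrt N))$, where

$$\Lambda(q,\lambda)=-\sum_\pm\alpha_\pm\ln\beta_\pm+\mu^2\Big\{\lambda-\frac12+\sum_\pm\Big[(\beta_\pm-\lambda\alpha_\pm)^2-\frac{\beta_\pm^2}2\Big]\Big\}.$$

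*The sign of $\Lambda$.* We have $q=\sin(\pi v/2)\ge(3v-v^3)/2$. For $v\le1/2$ this follows from $\sin t\ge t-t^3/6$. For $v\ge1/2$ it follows from $\cos t\ge1-t^2/2$ at $t=\pi(1-v)/2$. Hence, for $0<q<1$,

$$\frac qv-\beta_+=\frac{q-v}{v(1+v)}\ge\frac{1-v}2,\qquad\frac qv+\beta_+\ge2,\qquad\beta_-^2\le\frac{(1-v)^2(2+v)^2}4\le1-v .$$

Together these give $v^2(\beta_+^2+\beta_-^2)\le q^2$.

At $\lambda=1$ the expression in braces equals $\frac12(v^2\beta_+^2+v^2\beta_-^2-q^2)$, so it is nonpositive. The sum $\sum_\pm\alpha_\pm\ln\beta_\pm$ is a relative entropy, and it is positive because $v<q$. Thus $\Lambda(q,1)<0$ for $0<q<1$. Also $\Lambda(0,1)=0$ and $\Lambda(1,\frac12)=-\mu^2/4$.

By continuity, $\min_\lambda\Lambda(q,\lambda)$ is nonpositive on $[0,1]$ and at most $-3c_0$ on $[\rho/2,1]$, for some $c_0\in(0,1)$.

*Conclusion.* By the Paley–Zygmund and Markov inequalities, with probability at least $e^{-O(\sqrt N)}$ the set $\{\mathbf s:Y(\mathbf s)\in\mathcal K\}$ is nonempty and has the first property of the lemma.

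Let $\Phi$ be the minimum of $\max_{\mathbf s\in\mathcal S}\operatorname{dist}(Y(\mathbf s),\mathcal K)$ over all nonempty sets $\mathcal S$ with that property. It is a $\sqrt2$-Lipschitz function of the standardized matrix elements, and $\mathbb P(\Phi=0)\ge e^{-O(\sqrt N)}$. By concentration, w.h.p. $\Phi=O(N^{1/4})$.

Removing the diagonal moves every $Y(\mathbf s)$ by the same vector, which w.h.p. has length $O(1)$. Finally, distance $O(N^{1/4})$ from $\mathcal K$ implies (A7). ∎

**8). Fitting the background to the blocks.** Let $W$ be the complement of $U$, and put

$$N=|W|,\qquad U_0=U\setminus\bigcup_{k\ge1}B_k,\qquad B_0=W\cup U_0.$$

Write the restriction of $\mathbf A$ to $W$ as $\sqrt{1-\sigma^2}\,\mathbf A'+\sigma\mathbf A''$, with independent Gaussian matrices and $\sigma=L^{-4}$.

Apply Lemma 2 to $\mathbf A'$. For each resulting configuration and each $i\in D$, put $\tau_i=\lceil(\gamma-Y_i)/\sigma\rceil$. By (A7), $\sum_D\tau_i^2=O(N/L)$. The data $(D,\mathbf s|_D,\tau)$ take at most $n^{27\gamma N}=e^{o(N)}$ values. Keep only the configurations with the most frequent value.

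Put $W'=W\setminus D$ and $N'=|W'|$. The uniform measure on the remaining vectors $\mathbf s|_{W'}/\sqrt{N'}$ is $(c_0N/2)$-spread.

For $i\in U$, let $e_i=|y_i(D)|+|y_i(U_0)|+\sum_{k\ge1}|y_i(B_k)|$. W.h.p.

$$\Big(\sum_{i\in U}e_i^2\Big)^{1/2}\le\|\mathbf A\|\big(\sqrt{|D|}+(p+1)\sqrt{|U|}\big)=o(n).$$

We apply Lemma 1 with the constraints in the following table. Their Gaussian vectors are independent of the measure and of the targets.

| Spin | $\mathbf w_i$ | $z_i$ | $\eta_i$ |
|---|---|---|---|
| $i\in D$ | $(s_ia''_{ij})_{j\in W'}$ | $2\tau_i+1$ | $1$ |
| $i\in U_0$ | $(a_{ij})_{j\in W'}$ | $2+e_i/\sqrt{N'}$ | $1$ |
| $i\in B_k$, $k\ge1$ | $(a_{ij})_{j\in W'}$ | $\big(\sqrt{b_k}-y_i(D\cup U_0)\big)/\sqrt{N'}$ | $1/\sqrt{N'}$ |

The sum in (A4) is $o(n)$. So w.h.p. we obtain values of the spins of $W'$ that satisfy all these constraints.

To show that every $\mathbf s^S$ is a max-configuration, it suffices to check that

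$$y_i(B_k)>\sum_{r\ne k}|y_i(B_r)|\qquad\text{for }i\in B_k,\ 0\le k\le p. \tag{A9}$$

For $i\in U_0$, this follows from $y_i(W')>e_i$.

For $i\in B_k$ with $k\ge1$, the table gives $|y_i(B_0)-\sqrt{b_k}|\le1$. By (b) and (c), the right-hand side of (A9) is $o(\sqrt{b_kL})$. By (a), the left-hand side is at least $c\sqrt{b_kL}$.

It remains to consider $i\in W$. The matrix $\mathbf A''$ is independent of $(D,\mathbf s|_D)$, and its elements inside $W'$ were not used in choosing $\mathbf s$. Hence w.h.p.

$$\Big|\sum_{j\in D}a''_{ij}s_j\Big|\le2\sqrt{NL}\quad(i\in W),\qquad\Big|\sum_{j\in W'}a''_{ij}s_j\Big|\le2\sqrt{NL}\quad(i\in W').$$

After multiplication by $\sigma$, these bounds are $o(\gamma\sqrt N)$. On $W'$ we have $Y_i>\gamma$. On $D$ we have $Y_i+\sigma\tau_i\ge\gamma$, and the table gives $s_i\sum_{j\in W'}a''_{ij}s_j\ge\tau_i\sqrt N$. In both cases $y_i(W)\ge\gamma\sqrt N/2$.

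The sets $U_0,B_1,\dots,B_p$ are independent of the matrix elements between $U$ and $W$. So w.h.p. each of them acts on each $i\in W$ with a field of modulus at most $L\sqrt{|U|}$. The total is $o(\gamma\sqrt N)$, which proves (A9).

**9). Values of the $F$-functional.** Put $J_{kr}=\sum_{i\in B_k}y_i(B_r)=J_{rk}$. Then

$$F(\mathbf s)-F(\mathbf s^S)=4\sum_{k\in S}\Big(J_{k0}+\sum_{r\ge1,\ r\notin S}J_{kr}\Big).$$

By step 8, $J_{k0}\ge cb_k^{3/2}/2$. By (c), $|J_{kr}|\le\min(b_k,b_r)^{3/2}/L^3$ for distinct $k,r\ge1$. Since $p\le L^2$, each bracket equals $J_{k0}(1+O(1/L))$, whatever $S$ is. This gives (2) and the positivity of its terms. Choosing $\varepsilon$ with $(1-4\varepsilon)^2>1-\delta$ completes the proof of $2^\circ$. ∎
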